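\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{RC Circuits and the Limits of Distributed Mirror Descent on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed optimization methods that must work on directed graphs without being tuned to them. Let $\kappa$ and $\chi$ be the condition numbers of the objective and the graph. On undirected graphs, $\mathcal{O}(\kappa+\chi)$ communication rounds per digit of accuracy suffice without knowledge of the graph, and $\mathcal{O}(\sqrt{\kappa\chi})$ with it. We prove that any linear method whose output stays bounded on directed cycles needs $\Omega(\kappa\chi)$ rounds per digit on every undirected graph, once $\kappa$ is large. This holds with arbitrary memory, step size schedules and proximal steps. A mirror descent method modeled on RC circuits attains the bound, and converges linearly on every strongly connected directed graph with the same step size. It follows that no linear method with graph-independent parameters carries the $\mathcal{O}(1/k)$ guarantee of the RLC circuits method over to directed graphs.
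\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, mirror descent, directed graphs, lower bounds
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimization, the nodes of a graph minimize the sum of their private convex functions by exchanging vectors with their neighbors. Methods for this task can be sorted by the dynamics that drives the nodes to agree. Early ones use a heat equation \cite{duchi}, and faster ones use a damped wave equation. Yu and A\c{c}\i kme\c{s}e \cite{yu} obtained the latter from an RLC circuit. They proved that its Euler-forward discretization is a mirror descent method with rate $\mathcal{O}(1/k)$, under a step size that does not depend on how well the graph is connected. Their analysis needs undirected edges, and they left directed graphs as an open question.

The two kinds of graphs are indeed treated very differently; see Tab.~\ref{tab}. On undirected graphs, $\mathcal{O}(\kappa+\chi)$ rounds per digit suffice with graph-independent parameters \cite{nids}, and tuning to the graph gives the optimal $\mathcal{O}(\sqrt{\kappa\chi})$ \cite{scaman,kovalev}. On directed graphs, heat equation methods converge without tuning, but slowly \cite{push}. Gradient methods with a linear rate \cite{extrapush,diging,pushpull}, including accelerated ones \cite{song}, restrict their parameters by global properties of the graph. Particular wave dynamics are known to be unstable on some directed graphs \cite{gharesifard,tegling}, but such examples leave room for a better design. So do the known lower bounds. Those based on the speed of information grow like $\sqrt\kappa$, even on time-varying graphs \cite{arjevani,scaman,kovalevtv,yarmoshik}. The bound of \cite{svl}, for time-invariant methods on time-varying graphs, is of order $\max\{\kappa,\chi\}$. This leads to the following question:

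\emph{How fast can a method be if the same parameters have to work on every directed graph?}

We settle this question for linear methods, a class that contains the Euclidean, unconstrained versions of the fixed-schedule methods above. Our results are the following.
\begin{enumerate}
\item We give an Euler-forward mirror descent method that uses no inductors. Its step size depends only on $\kappa$, and it converges linearly on every strongly connected directed graph (Theorem~\ref{thm: RC}). In the Euclidean case it needs $\mathcal{O}(\kappa\chi)$ rounds per digit.
\item Our main result shows that this product is unavoidable (Theorem~\ref{thm: main}). Suppose a linear method reaches accuracy $\varepsilon$ in $K$ rounds on some undirected graph, and amplifies its input by at most $M$ on directed cycles. Then, for large $\kappa$,
\[
K\ln(3M/\varepsilon)\geq \tfrac{1}{432}\,\kappa\chi\ln^2(1/\varepsilon).
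\]
This tradeoff is tight, and it rules out a graph-independent linear extension of the guarantees in \cite{yu} (Corollary~\ref{cor}).
\item Every time-invariant linear method that beats $\kappa\chi$ by more than a constant factor diverges exponentially on some directed cycle (Theorem~\ref{thm: LTI}). If $\kappa$ is also unknown, no time-invariant Euler-forward method converges on all directed cycles (Theorem~\ref{thm: nogo}).
\end{enumerate}

The intuition behind the product is that an exponential change of variables makes an undirected graph look slightly directed \cite{hatano}. Stability on directed graphs therefore forces a heat kernel bound, as in Davies' method \cite{davies}: influence spreads over a distance of order $\sqrt K$ in $K$ rounds. Hard problems require the distance $\sqrt{\kappa\chi}$. A similar squaring occurs for lossy queries in quantum computing \cite{lin}.

We fix notation in \S\ref{sec: prelim}, state the method in \S\ref{sec: method} and analyze it in \S\ref{sec: conv}. The lower bounds are proved in \S\ref{sec: lower} and \S\ref{sec: LTI}, and \S\ref{sec: conclusion} discusses their scope.

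\begin{table}[t]
\caption{Communication rounds per digit of accuracy for smooth, strongly convex problems in Euclidean space.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Graphs & Tuned to the graph & Rounds\\
\hline\hline
\cite{nids} & undirected & no & $\mathcal{O}(\kappa+\chi)$\\
\cite{scaman,kovalev} & undirected & yes & $\mathcal{O}(\sqrt{\kappa\chi})$\\
\cite{extrapush,diging,pushpull} & directed & yes & finite (linear rate)\\
\cite{song} & directed & yes & $\sqrt\kappa$ times a graph factor\\
Theorem~\ref{thm: RC} & directed & no & $\mathcal{O}(\kappa\chi)$\\
Any linear method bounded on directed cycles & each undirected graph & yes or no & $\Omega(\kappa\chi)$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec: prelim}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\mathbf 1$ for the vector of ones, and $\ii$ for the imaginary unit.

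\subsection{Graph theory}
A strongly connected graph on $m\geq2$ nodes is described by an irreducible nonnegative matrix $W$ whose columns sum to one. For $i\ne j$, $W_{ij}>0$ means that node $j$ sends to node $i$. We also write $W$ for $W\otimes I_n$. A \emph{directed cycle} is a cyclic shift $S$, where $(Sx)_i=x_{i-1}$.

We call $W$ \emph{undirected} if it is symmetric and positive semi-definite. The second property can always be arranged by passing to $(I+W)/2$. In this case let $1-1/\chi$ be the second largest eigenvalue, let $a$ be a corresponding eigenvector with $\norm a^2=m$, and put $\nu=\max_i|a_i|$. Then $1\leq\nu\leq\sqrt m$. For the undirected cycle $W=I/2+(S+S^\top)/4$ we have $\chi=1/\sin^2(\pi/m)$ and can take $\nu\leq\sqrt2$.

For general $W$ we use the push-sum weights $\omega^k=W^k\mathbf 1$ \cite{kempe} and define
\[
c_i^k=\tfrac12(1+\omega_i^k),\qquad \Gamma^k=\tfrac12\big(I+W\diag(\omega^k)\big),\qquad \Var_k(v)=\min_{w\in\mathbb R^n}\textstyle\sum_ic_i^k\norm{v_i-w}^2 .
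\]
Then $c_i^k\geq\frac12$ and $\sum_ic_i^k=m$. The matrix $\Gamma^k$ has column sums $c^k$ and row sums $c^{k+1}$. For $v_i^+=\sum_j\Gamma_{ij}^kv_j/c_i^{k+1}$, the law of total variance gives the equality in
\begin{equation}\label{eq: var}
\Var_k(v)-\Var_{k+1}(v^+)=\min_{v'}\textstyle\sum_{i,j}\Gamma^k_{ij}\norm{v_j-v_i'}^2\geq \Var_k(v)/\hat\chi .
\end{equation}
Let $\hat\chi\geq1$ be the smallest constant for which the inequality holds for all $k$ and $v$. It is finite. Indeed, if $\pi>0$ satisfies $W\pi=\pi$ and $\pi\leq\mathbf 1$, then $\omega^k\geq\pi$. The middle term therefore dominates a fixed quadratic form that vanishes only when all $v_i$ agree. For undirected $W$ we have $\Gamma^k=(I+W)/2$ and $\hat\chi\leq2\chi$. For directed graphs, $\chi$ in Tab.~\ref{tab} stands for $\hat\chi$.

\subsection{Convex analysis}
The Bregman divergence of a differentiable convex function $f$ is $B_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$. It satisfies $B_f(x',x)+B_f(x,x')=\langle\nabla f(x')-\nabla f(x),x'-x\rangle$. If $f$ is $\beta$-smooth on $\mathbb R^n$, then
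\begin{equation}\label{eq: smooth}
\tfrac1{2\beta}\norm{\nabla f(x')-\nabla f(x)}^2\leq B_f(x',x)\leq\tfrac\beta2\norm{x'-x}^2 .
\end{equation}
If $\psi$ is proper, closed and $1$-strongly convex, then its conjugate $\psi^*$ is $1$-smooth and $\nabla\psi^*(p)=\argmin_x\psi(x)-\langle p,x\rangle$. See \cite[Ch.~4--5]{beck} for these facts.

\subsection{Complex analysis}
The lower bounds use two standard consequences of subharmonicity. The second is Hirschman's form of the three lines theorem.

\begin{lemma}[\cite{ransford,hirschman}]\label{lem: sub}
a) If $F$ is matrix-valued and holomorphic near the closed unit disc, then $\ln\norm{F(0)}$ is at most the mean of $\ln\norm{F}$ over the unit circle.

b) For each $t\in(0,1)$ there are probability measures $\pi_0,\pi_1$ on $\mathbb R$ such that every function $E$ that is holomorphic near, and bounded on, the strip $0\leq\operatorname{Im}\theta\leq1$ satisfies
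\[
\ln|E(\ii t)|\leq(1-t)\int\ln|E(\theta)|\,d\pi_0(\theta)+t\int\ln|E(\theta+\ii)|\,d\pi_1(\theta).
\]
\end{lemma}

\section{Method}\label{sec: method}
We consider the problem
\begin{equation}\label{opt}
\underset{x\in X_0}{\text{minimize}}\quad \tfrac1m\textstyle\sum_{i=1}^mf_i(x)+\mu\psi(x),
\end{equation}
where $f_i$ is known only to node $i$. The constant $\mu>0$ and the mirror map $\psi$, with domain $X_0\subseteq\mathbb R^n$, are common to all nodes.

In the circuit of \cite{yu}, $\nabla f_i$ is a resistor. It draws current even at the optimum, and inductors on the edges sustain that current. We treat $\nabla f_i$ as a capacitor instead. Node $i$ then has two capacitors. One holds the charge $\nabla f_i(z_i)$ at voltage $z_i$, and the other holds the charge $\mu c_ip_i$ at voltage $x_i=\nabla\psi^*(p_i)$. A resistive link pulls $z_i$ towards $x_i$, and the edges carry charge in one direction between capacitors of the second kind. The total charge starts at zero and is conserved. Once all voltages agree, zero total charge is the optimality condition of \eqref{opt}, so inductors are not needed.

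Start from any $z_i^0$, with $p_i^0=-\nabla f_i(z_i^0)/\mu$ and $\omega_i^0=1$. Explicit time steps for this circuit give
\begin{equation}\label{alg}\tag{RC}
\begin{aligned}
x_i^k&=\argmin_{x\in X_0}\ \psi(x)-\langle p_i^k,x\rangle,\\
z_i^{k+1}&=z_i^k+\alpha(x_i^k-z_i^k),\\
\tilde p_i^k&=p_i^k-\big(\nabla f_i(z_i^{k+1})-\nabla f_i(z_i^k)\big)/(\mu c_i^k),\\
\omega_i^{k+1}&=\textstyle\sum_jW_{ij}\omega_j^k,\\
p_i^{k+1}&=\big(\tilde p_i^k+\textstyle\sum_jW_{ij}\omega_j^k\tilde p_j^k\big)/(1+\omega_i^{k+1}).
\end{aligned}
\end{equation}
Each iteration uses one gradient, one mirror step, and one broadcast of a vector and a scalar. The last line reads $c_i^{k+1}p_i^{k+1}=\sum_j\Gamma_{ij}^k\tilde p_j^k$, so for all $k$ we have
\begin{equation}\label{eq: charge}
\textstyle\sum_i\big(\nabla f_i(z_i^k)+\mu c_i^kp_i^k\big)=0 .
\end{equation}

\begin{remark}
The ingredients of \eqref{alg} have precedents. Conservation of a zero gradient sum is due to \cite{lu}. The closest method is Pang's dual ascent with push-sum weights on directed graphs \cite{pang}, which is built on proximal steps. Implementing a dual step by a gradient at an averaged point follows \cite{dvr}, and the update also resembles decentralized Frank--Wolfe \cite{wai}. Our contribution here is the explicit rate under a graph-independent step size.
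\end{remark}

\section{Convergence}\label{sec: conv}
\begin{assumption}\label{asp}
\begin{enumerate}
\item $W$ is nonnegative, irreducible and column stochastic.
\item $\psi$ is proper, closed and $1$-strongly convex.
\item Each $f_i$ is convex and $\beta$-smooth on $\mathbb R^n$, with $\beta>0$. We set $\kappa=1+\beta/\mu$ and $\alpha=1/(2\kappa-1)$.
\end{enumerate}
\end{assumption}

Let $x^\star$ solve \eqref{opt} and put $p^\star=-\frac1{\mu m}\sum_i\nabla f_i(x^\star)$, so that $x^\star=\nabla\psi^*(p^\star)$. The energy stored in the capacitors is
\[
V^k=\textstyle\sum_i\big(B_{f_i}(x^\star,z_i^k)+\mu c_i^kB_{\psi^*}(p_i^k,p^\star)\big).
\]
We also use $G^k=\alpha^{-1}\sum_iB_{f_i}(z_i^k,x^\star)$ and $Y^k=\mu\Var_k(p^k)$. The next lemma shows that the energy never increases, whatever the graph, and that its loss controls the disagreement.

\begin{lemma}\label{lem: diss}
Under Assumption~\ref{asp}, the loss $\delta^k=V^k-V^{k+1}$ is nonnegative, and
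\[
\alpha^{-1}\textstyle\sum_iB_{f_i}(z_i^{k+1},z_i^k)\leq2\delta^k,\qquad \mu\Var_k(x^k)\leq4\hat\chi\delta^k,\qquad Y^{k+1}\leq\big(1-\tfrac1{2\hat\chi}\big)Y^k+4\hat\chi\delta^k .
\]
\end{lemma}

\begin{proof}
We treat the nodes and the edges separately. Drop the index $k$, write $+$ for $k+1$, and let $d_i=\nabla f_i(z_i^+)-\nabla f_i(z_i)$.

\emph{Part 1):} By the definition of $B_{f_i}$, by \eqref{eq: smooth} for $\psi^*$, and since $c_i\geq\frac12$,
\begin{align*}
B_{f_i}(x^\star,z_i^+)-B_{f_i}(x^\star,z_i)&=\langle d_i,z_i^+-x^\star\rangle-B_{f_i}(z_i^+,z_i),\\
\mu c_i\big(B_{\psi^*}(\tilde p_i,p^\star)-B_{\psi^*}(p_i,p^\star)\big)&\leq-\langle d_i,x_i-x^\star\rangle+\norm{d_i}^2/\mu .
\end{align*}
We have $x_i-z_i^+=\frac{2\beta}\mu(z_i^+-z_i)$ and $\norm{d_i}^2\leq\beta\langle d_i,z_i^+-z_i\rangle$. Hence the local updates lower the energy by at least
\[
\delta_1=\textstyle\sum_i\big(\frac\beta\mu\langle d_i,z_i^+-z_i\rangle+B_{f_i}(z_i^+,z_i)\big).
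\]
Moreover, $\delta_1\geq\kappa\sum_iB_{f_i}(z_i^+,z_i)$ and
\begin{equation}\label{eq: inj}
\textstyle\mu\sum_ic_i\norm{\tilde p_i-p_i}^2\leq\frac2\mu\sum_i\norm{d_i}^2\leq2\delta_1 .
\end{equation}

\emph{Part 2):} Let $\tilde x_j=\nabla\psi^*(\tilde p_j)$. Since $p_i^+$ is the mean of the $\tilde p_j$ with weights $\Gamma_{ij}$, the exchange lowers the energy by
\[
\delta_2=\mu\textstyle\sum_{i,j}\Gamma_{ij}B_{\psi^*}(\tilde p_j,p_i^+)\geq\frac\mu2\sum_{i,j}\Gamma_{ij}\norm{\tilde x_j-x_i^+}^2\geq\frac\mu{2\hat\chi}\Var_k(\tilde x),
\]
where we used \eqref{eq: smooth} and \eqref{eq: var}.

Thus $\delta\geq\delta_1+\delta_2$, and the first claim follows from $\alpha^{-1}\leq2\kappa$. Since $\nabla\psi^*$ is nonexpansive, \eqref{eq: inj} gives $\mu\Var_k(x)\leq2\mu\Var_k(\tilde x)+4\delta_1\leq4\hat\chi\delta$. Finally, \eqref{eq: var} and \eqref{eq: inj} give $Y^+\leq(1-1/\hat\chi)(\sqrt Y+\sqrt{2\delta})^2$. The third claim follows from $(u+v)^2\leq(1+\frac1{2\hat\chi})u^2+(1+2\hat\chi)v^2$.
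\end{proof}

\begin{theorem}[Graph-independent step size]\label{thm: RC}
Under Assumption~\ref{asp}, the iterates of \eqref{alg} satisfy
\[
\textstyle\sum_i\norm{x_i^k-x^\star}^2\leq\frac4\mu\big(1-\frac1\tau\big)^k\big(V^0+\alpha G^0+Y^0\big)
\]
with $\tau=8\hat\chi(\kappa+\sqrt{\hat\chi})$. If $\psi=\frac12\norm\cdot^2$ and $X_0=\mathbb R^n$, the same holds with $\tau=8\kappa\hat\chi$.
\end{theorem}

\begin{proof}
Let $e_i=\nabla f_i(z_i)-\nabla f_i(x^\star)$ and $\hat x=\frac1m\sum_ic_ix_i$. The $z$-update and Lemma~\ref{lem: diss} give
\[
G^+-G\leq2\delta+\textstyle\sum_i\langle e_i,(x_i-\hat x)+(\hat x-x^\star)+(x^\star-z_i)\rangle .
\]
We bound the three sums in turn. By \eqref{eq: smooth}, the first is at most
\[
\textstyle\sum_i\big(\frac1{4\beta}\norm{e_i}^2+\beta\norm{x_i-\hat x}^2\big)\leq\frac\alpha2G+2\beta\Var_k(x).
\]
By \eqref{eq: charge}, the second equals
\[
\textstyle-\mu\sum_ic_i\langle p_i-p^\star,x_i-x^\star\rangle+\mu\sum_ic_i\langle p_i-p^\star,x_i-\hat x\rangle\leq-\mu\sum_ic_iB_{\psi^*}(p_i,p^\star)+\sqrt{\mu Y\Var_k(x)} .
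\]
The third equals $-\alpha G-\sum_iB_{f_i}(x^\star,z_i)$. With Lemma~\ref{lem: diss} we obtain
\begin{equation}\label{eq: G}
G^+\leq(1-\tfrac\alpha2)G-V+\big(2+8(\kappa-1)\hat\chi\big)\delta+\sqrt{\mu Y\Var_k(x)} .
\end{equation}

In the Euclidean case $p=x$, so the last term is at most $4\hat\chi\delta$. Then $\Phi=\tau V+G$ satisfies $\Phi^+\leq\Phi-V-\frac\alpha2G$.

In general the last term is at most $Y/(4\sqrt{\hat\chi})+4\hat\chi^{3/2}\delta$. By the third claim of Lemma~\ref{lem: diss}, $\Phi=\tau V+G+\sqrt{\hat\chi}\,Y$ then satisfies $\Phi^+\leq\Phi-V-\frac\alpha2G-Y/(4\sqrt{\hat\chi})$.

In both cases $\Phi^+\leq(1-1/\tau)\Phi$ and $\Phi^0/\tau\leq V^0+\alpha G^0+Y^0$. It remains to note that $\frac\mu4\sum_i\norm{x_i-x^\star}^2\leq V\leq\Phi/\tau$.
\end{proof}

\begin{remark}
A common non-smooth regularizer $g$ is handled by replacing $\psi$ with $\psi+g/\mu$. If the original problem has no strongly convex term and $0\leq\psi\leq R^2$ on $X_0$, then adding $\mu\psi$ with $\mu=\varepsilon/R^2$ changes its objective by at most $\varepsilon$. The parameters then depend on the target accuracy, but still not on the graph.
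\end{remark}

\section{Lower Bounds for Linear Methods}\label{sec: lower}
From now on node $i$ holds $F_i(x)=\frac12\langle x,H_ix\rangle-\langle b_i,x\rangle$, where $H_i$ is symmetric and $\mu I\preceq H_i\preceq\kappa\mu I$. This is \eqref{opt} with $\psi=\frac12\norm\cdot^2$ and $f_i=F_i-\mu\psi$. Let $H=\diag(H_1,\dots,H_m)$, let $b$ stack the $b_i$, and let $x^\star$ now stack $m$ copies of the minimizer.

A \emph{linear method with $K$ rounds} outputs $x=P(H,W)b$, where $P$ is a finite sum of terms
\begin{equation}\label{eq: linear}
\varphi_0(H)\,W\varphi_1(H)\,W\cdots W\varphi_k(H),\qquad k\leq K,
\end{equation}
with arbitrary real functions $\varphi_j$ that may differ from term to term. Its \emph{relative error} is $\mu\norm{x-x^\star}/\norm b$. Note that $\mu\norm{x^\star}\leq\norm b$.

This definition covers every algorithm that starts at zero and combines gradients, proximal maps, conjugate gradients and products with $W$, using scalars fixed in advance. Momentum, gradient tracking, inner loops and averaging are all allowed. Push-sum methods are covered because their weights equal $\mathbf 1$ on the graphs used below. A method that needs self-loops may form $(I+W)/2$ itself. The expression $P$ may be designed for one particular graph; we then run the same expression on others.

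The expression $P(H,Z)$ makes sense for any complex matrix $Z$ of the size of $H$. We first show that directed cycles control all such values.

\begin{lemma}\label{lem: transfer}
Let $H$ be real symmetric with spectrum in $[\mu,\kappa\mu]$.

a) For every unitary $U$ of finite order, there are a directed cycle $S$ and a problem on it, with Hessian $H'$, such that $\norm{P(H,U)}\leq\norm{P(H',S)}$ for all $P$.

b) For every complex $Z$ and $r>\max\{1,\norm Z\}$, there are unitary matrices $U(\zeta)$, continuous in $|\zeta|=1$, such that every $P$ with $K$ rounds satisfies
\[
\ln\norm{P(H,Z)}\leq K\ln r+\frac1{2\pi}\int_0^{2\pi}\ln\norm{P(H,U(e^{\ii\phi}))}\,d\phi .
\]
\end{lemma}

\begin{proof}
a) Identifying $\mathbb C^d$ with $\mathbb R^{2d}$, we may assume that $U$ is real orthogonal. Let $U^q=I$ with $q\geq2$. On the cycle of length $q$, give node $j$ the Hessian $U^{-j}HU^j$. The isometry $Jv=(U^{-j}v/\sqrt q)_{j=1}^q$ satisfies $H'J=JH$ and $SJ=JU$. Hence $P(H',S)J=JP(H,U)$.

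b) Take a singular value decomposition $Z=r\,U_1\diag(s_j)U_2$, so that $0\leq s_j<1$. The function $g_s(\zeta)=(\zeta+s)/(1+s\zeta)$ has modulus one on the unit circle, and $g_s(0)=s$. Put
\[
U(\zeta)=U_1\diag\big(g_{s_j}(\zeta)\big)U_2/g_{1/r}(\zeta),\qquad F(\zeta)=g_{1/r}(\zeta)^KP(H,U(\zeta)).
\]
Each term of $P$ has at most $K$ factors $U(\zeta)$, so $F$ is holomorphic near the closed disc. Also $F(0)=r^{-K}P(H,Z)$. Now apply Lemma~\ref{lem: sub}a.
\end{proof}

The next lemma says that tilting an undirected graph by $\eta$ increases its norm only at second order.

\begin{lemma}\label{lem: tilt}
Let $W$ be undirected, $0<\eta\leq1/(3\nu)$, and $\Omega=\diag(\mathbf 1+\eta a)$. Then $\norm{\Omega^{1/2}W\Omega^{-1/2}}\leq e^{3\eta^2/\chi}$.
\end{lemma}

\begin{proof}
The entries of $w=\mathbf 1+\eta a$ lie in $[\frac23,\frac43]$, and $Ww=w-\eta a/\chi$. For $v\in\mathbb R^m$, let $v^2$ be its entrywise square and $\tilde v$ its component orthogonal to $\mathbf 1$. The numbers $(Wv^2)_i-(Wv)_i^2$ are nonnegative and sum to $\norm v^2-\norm{Wv}^2\geq\norm{\tilde v}^2/\chi$. Since $a\perp\mathbf 1$ and $\norm a^2=m$, we also have $|\langle a,v^2\rangle|\leq2\norm v\norm{\tilde v}+\nu\norm{\tilde v}^2$. Therefore
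\[
\sum_iw_i(Wv)_i^2-\sum_iw_iv_i^2\leq-\frac\eta\chi\langle a,v^2\rangle-\frac{2\norm{\tilde v}^2}{3\chi}\leq\frac{2\eta\norm v\norm{\tilde v}-\frac13\norm{\tilde v}^2}\chi\leq\frac{3\eta^2}\chi\norm v^2 .
\]
As $\norm v^2\leq\frac32\sum_iw_iv_i^2$, the squared norm in question is at most $1+9\eta^2/(2\chi)$.
\end{proof}

We now build the hard problems. Scale so that $\mu=1$, take $n=2$, and fix $\eta$ with
\begin{equation}\label{eq: eta}
3/\sqrt\kappa<\eta\leq1/(3\nu).
\end{equation}
Let $\gamma_i=\frac12\ln(1+\eta a_i)$. Let $R(\theta)$ be block diagonal, with $i$-th block the rotation of the plane by the angle $\theta\gamma_i$. Define
\[
H^0=I_m\otimes\diag(\kappa,1),\quad H(\theta)=R(\theta)H^0R(-\theta),\quad Z(\theta)=R(-\theta)WR(\theta),\quad b_i=(0,1)^\top .
\]
For real $\theta$, let $e(\theta)$ be the relative error of $P$ on the problem $(H(\theta),b)$ over $W$. The idea is that the average Hessian becomes singular at a small imaginary value of $\theta$. There the solution has a pole, while the output of the method does not.

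\begin{lemma}\label{lem: key}
Let $W$ be undirected and let \eqref{eq: eta} hold. Then $\norm{Z(\theta+\ii)}\leq e^{3\eta^2/\chi}$ for all real $\theta$. Moreover, there is $t\in(0,3/(\eta\sqrt\kappa)]$ such that every linear method satisfies
\begin{equation}\label{eq: key}
-\ln4\leq(1-t)\int\ln e(\theta)\,d\pi_0(\theta)+t\int\ln\Big(3\max\big\{1,\norm{P(H^0,Z(\theta+\ii))}\big\}\Big)\,d\pi_1(\theta).
\end{equation}
\end{lemma}

\begin{proof}
A fixed unitary change of basis turns $R(\theta)$ into $\Omega^{\ii\theta/2}\oplus\Omega^{-\ii\theta/2}$. For real $\theta$, the two blocks of $Z(\theta+\ii)$ are therefore unitarily equivalent to $\Omega^{1/2}W\Omega^{-1/2}$ and its transpose. Lemma~\ref{lem: tilt} gives the first claim. We also see that $\norm{R(\pm\theta)}^2\leq\frac32$ on the strip $0\leq\operatorname{Im}\theta\leq1$.

\emph{Part 1): the output.} For real $\theta$, the second coordinates of the outputs have the average
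\[
y(\theta)=\tfrac1m\,b^\top R(\theta)P(H^0,Z(\theta))R(-\theta)\,b .
\]
This function is entire. On the strip it is bounded and satisfies $|y(\theta)|\leq\frac32\norm{P(H^0,Z(\theta))}$.

\emph{Part 2): the solution.} The $i$-th block of $H(\theta)$ is $I+(\kappa-1)v_iv_i^\top$ with $v_i=(\cos\theta\gamma_i,\sin\theta\gamma_i)^\top$. By Cramer's rule, the second coordinate of the minimizer is $\Delta_1(\theta)/\Delta(\theta)$, where
\[
\Delta_1(\theta)=\frac1\kappa+\frac{\kappa-1}{\kappa m}\sum_i\cos^2\theta\gamma_i,\qquad \Delta(\theta)=1+\frac{(\kappa-1)^2}{2\kappa m^2}\sum_{i,j}\sin^2\big(\theta(\gamma_i-\gamma_j)\big).
\]
Define $t_1>0$ by $t_1^{-2}=\frac{(\kappa-1)^2}{2\kappa m^2}\sum_{i,j}(\gamma_i-\gamma_j)^2$. We have $|\gamma_i-\gamma_j|\geq\frac38\eta|a_i-a_j|$ and $\sum_{i,j}(a_i-a_j)^2=2m^2$. Since \eqref{eq: eta} forces $\kappa\geq9$, it follows that $t_1\leq3/(\eta\sqrt\kappa)<1$. For real $s$ we have $\Delta(\ii s)\leq1-s^2/t_1^2$, and $\Delta(0)=1$. So $\Delta(\ii t)=0$ for some $t\in(0,t_1]$.

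\emph{Part 3): comparison.} Consider
\[
E(\theta)=\frac{\Delta(\theta)y(\theta)-\Delta_1(\theta)}{(1-\ii\theta/t_1)^2}.
\]
Since $\Delta_1(\ii t)\geq1$, we have $|E(\ii t)|\geq\frac14$. On the strip, the denominator has modulus at least $1+|\theta|^2/t_1^2$. For real $\theta$ this is at least $\Delta(\theta)$, so $|E(\theta)|\leq e(\theta)$.

Finally, $|\gamma_i|$ and $|\gamma_i-\gamma_j|$ are at most $\frac12\ln2$, and $\cosh^2(\frac12\ln2)=\frac98$. The bounds $|\cos\zeta|\leq\cosh\operatorname{Im}\zeta$ and $|\sin\zeta|\leq|\zeta|\cosh\operatorname{Im}\zeta$ then give $|\Delta_1|\leq\frac98$ and $|\Delta|\leq\frac98(1+|\theta|^2/t_1^2)$ on the strip. Hence
\[
|E(\theta)|\leq\tfrac98(|y(\theta)|+1)\leq3\max\{1,\norm{P(H^0,Z(\theta))}\}
\]
there, and Lemma~\ref{lem: sub}b yields \eqref{eq: key}.
\end{proof}

\begin{theorem}[Speed versus stability]\label{thm: main}
Let $W$ be undirected, $0<\varepsilon\leq\frac1{16}$, $M\geq1$, and $\Lambda=\ln(3M/\varepsilon)/\ln(1/\varepsilon)$. Suppose a linear method with $K$ rounds satisfies the following.
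\begin{enumerate}
\item On $W$, its relative error is at most $\varepsilon$ for all problems with $n=2$ and $b_1=\dots=b_m$.
\item On every directed cycle, its output satisfies $\mu\norm x\leq M\norm b$ for all problems, in all dimensions.
\end{enumerate}
If $\kappa\geq(36\nu\Lambda)^2$, then
\[
K\geq\frac{\kappa\chi}{432\Lambda}\ln\frac1\varepsilon .
\]
\end{theorem}

\begin{proof}
Scale so that $\mu=1$. Unitary matrices of finite order are dense among all unitary matrices. So condition 2) and Lemma~\ref{lem: transfer}a give $\norm{P(H^0,U)}\leq M$ for every unitary $U$. By Lemma~\ref{lem: transfer}b, $\norm{P(H^0,Z)}\leq M\max\{1,\norm Z\}^K$ for every $Z$.

Choose $\eta=12\Lambda/\sqrt\kappa$. This satisfies \eqref{eq: eta} and gives $t\leq1/(4\Lambda)$. Lemma~\ref{lem: key} now shows that
\[
\frac12\ln\frac1\varepsilon\leq\ln\frac1{4\varepsilon}\leq t\Big(\ln\frac{3M}\varepsilon+\frac{3K\eta^2}\chi\Big)\leq\frac14\ln\frac1\varepsilon+\frac{108\Lambda K}{\kappa\chi}.\qedhere
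\]
\end{proof}

Theorem~\ref{thm: main} shows that \eqref{alg} is optimal. For doubly stochastic $W$ and $z^0=0$, its iterate $x^K$ is a linear method with $K$ rounds. Using $\langle x^\star,Hx^\star\rangle=\langle x^\star,b\rangle\leq\norm b^2/\mu$ and $p^0=b/\mu$, we get $V^0+\alpha G^0+Y^0\leq4\norm b^2/\mu$. By Theorem~\ref{thm: RC}, condition 2) holds with $M=5$, and condition 1) holds once $K\geq32\kappa\chi\ln(4/\varepsilon)$. For $M=5$ we have $\Lambda\leq2$. So on \emph{every} undirected graph with $\kappa\geq(72\nu)^2$, the fewest rounds among methods with $M=5$ is $\Theta(\kappa\chi\ln(1/\varepsilon))$. Even for two nodes, where $\chi=1$, acceleration in $\kappa$ is lost.

\begin{remark}\label{rem: tight}
The tradeoff is also attained for large $M$. Let $\mu=1$, $\kappa\geq4$, $\varepsilon\leq1/\kappa$, and $Q=I-H^{-1}(I-W)$. In the norm induced by $H$,
\[
\norm{Qv}_H^2\leq\norm v_H^2+\norm{Wv}^2-\norm v^2,
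\]
so $Q$ is nonexpansive on directed cycles. For undirected $W$, $Q$ is self-adjoint in this norm. Its fixed vectors are the consensus vectors, onto which $H^{-1}b$ projects to $x^\star$, and its other eigenvalues lie in $[0,1-\frac1{\kappa\chi}]$.

Take an integer $1\leq s\leq\kappa\chi$. Let $\varrho=(1-\frac1{\kappa\chi})^s\geq\frac14$, and let $C_j$ be the Chebyshev polynomial of degree $j=\lceil4\sqrt{\kappa\chi/s}\,\ln(1/\varepsilon)\rceil$. The method $C_j(Q^s/\varrho)H^{-1}/C_j(1/\varrho)$ has $K=js$ rounds and relative error at most $2\sqrt\kappa\,e^{-\frac j2\sqrt{s/(\kappa\chi)}}\leq\varepsilon$. The three-term recurrence gives $M\leq\sqrt\kappa\,9^j$. Thus $K\ln(3M/\varepsilon)=\mathcal O(\kappa\chi\ln^2(1/\varepsilon))$ for every $s$.
\end{remark}

We return to the question of \cite{yu}. Run the RLC method from zero with $\psi=\frac12\norm\cdot^2$, both Laplacians equal to $I-W$, and step size $\frac12$. For quadratics with $H_i\preceq I$, its bound on the running duality gap \cite[Thm.~1]{yu} gives
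\begin{equation}\label{eq: gap}
\tfrac12\langle x-x^\star,H(x-x^\star)\rangle\leq CK^{-p}\big(\norm{x^\star}^2+\chi\norm{Hx^\star-b}^2\big)
\end{equation}
with $C=p=1$, where $x$ is the average of $K$ iterates. Its composite version \cite[Thm.~3]{yu} gives \eqref{eq: gap} with no upper bound on the $H_i$.

\begin{corollary}\label{cor}
Fix $C>0$ and $p\in(\frac12,1]$. Suppose that, for each $K$, a linear method with $K$ rounds satisfies \eqref{eq: gap} either
\begin{enumerate}
\item[a)] on all undirected cycles, for all $0\prec H_i\preceq I$; or
\item[b)] on the two-node graph $W=\frac12\mathbf 1\mathbf 1^\top$, for all $H_i\succ0$.
\end{enumerate}
Then there is $c>0$ such that, for all large $K$, some problem of the same class on a directed cycle has $b\neq0$ and $\norm x\geq\exp(cK^{p-1/2})\norm b$.
\end{corollary}

\begin{proof}
If $b_1=\dots=b_m$, then $b$ is the orthogonal projection of $Hx^\star$ onto the consensus vectors. Hence $\norm{Hx^\star-b}^2\leq\norm{Hx^\star}^2\leq\kappa\mu\langle x^\star,b\rangle\leq\kappa\norm b^2$. By \eqref{eq: gap}, the squared relative error is at most $2CK^{-p}(1/\mu+\mu\kappa\chi)$.

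In case a), take $\kappa=1/\mu=\chi$ and the longest undirected cycle for which this bound is at most $16^{-2}$. Then $\kappa=\chi=\Theta(K^p)$. In case b), take $\mu=1/\sqrt\kappa$ and $\kappa=\Theta(K^{2p})$ with the same property. In both cases $\nu\leq\sqrt2$ and $\mu\leq1$ for large $K$. Theorem~\ref{thm: main} with $\varepsilon=\frac1{16}$ then forces
\[
\ln(48M)=\Omega\big(\min\{\sqrt\kappa,\kappa\chi/K\}\big)=\Omega(K^{p-1/2}).\qedhere
\]
\end{proof}

\section{Time-Invariant Methods}\label{sec: LTI}
For methods with constant parameters, no uniform bound $M$ is needed. Call a method \emph{time-invariant with $N$ rounds per iteration} if its $k$-th iterate is $x^k=P_k(H,W)b$ with $P_k=T_2T^kT_1$. Here $T,T_1,T_2$ are finite block matrices whose entries are sums of terms \eqref{eq: linear}, and the entries of $T$ have at most $N$ rounds. Thus $P_k$ has at most $Nk+\mathcal O(1)$ rounds. Periodic schedules are included by counting a period as one iteration.

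\begin{theorem}[Constant parameters]\label{thm: LTI}
Suppose a time-invariant method satisfies $\limsup_k\norm{x^k}^{1/k}\leq1$ for every problem on every directed cycle. Let $W$ be undirected and $\kappa\geq(18\nu)^2$. If $\limsup_k\norm{x^k-x^\star}^{1/k}\leq\rho$ for all problems on $W$ with $n=2$, then
\[
\rho\geq\exp\big(-108N/(\kappa\chi)\big).
\]
\end{theorem}

\begin{proof}
Scale so that $\mu=1$, and assume without loss of generality that $0<\rho<1$. Put $u(Z)=\limsup_k\frac1k\ln\norm{P_k(H^0,Z)}$. By Lemma~\ref{lem: transfer}a, $u(U)\leq0$ for unitary $U$ of finite order.

Let $U$ be any unitary matrix and let $U_j\to U$ have finite order. At each $U_j$, the rational function $T_2(I-\zeta T)^{-1}T_1=\sum_k\zeta^kP_k$ has no pole in $|\zeta|<1$. For all but finitely many $\varrho\in(0,1)$, the matrix $I-\zeta T(H^0,U)$ is invertible on $|\zeta|=\varrho$. These rational functions are then uniformly bounded on that circle for large $j$. Cauchy's estimate gives $\norm{P_k(H^0,U_j)}=\mathcal O(\varrho^{-k})$ uniformly in such $j$. Letting $j\to\infty$ and then $\varrho\to1$ shows that $u(U)\leq0$.

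The functions $\frac1k\ln\norm{P_k(H^0,Z)}$ are bounded above uniformly for $Z$ in a bounded set, and so are the functions $\frac1k\ln e(\theta)$ for the methods $P_k$. Fatou's lemma therefore applies to their upper limits. Applied to Lemma~\ref{lem: transfer}b, it gives $u(Z)\leq N\ln\max\{1,\norm Z\}$. Applied to \eqref{eq: key} divided by $k$, it gives
\[
0\leq(1-t)\ln\rho+3tN\eta^2/\chi .
\]
Choosing $\eta=6/\sqrt\kappa$, so that $t\leq\frac12$, proves the claim.
\end{proof}

Unlike the RLC method, \eqref{alg} uses the value of $\mu$. Our last result shows that this cannot be avoided either. A \emph{time-invariant Euler-forward method} takes one gradient per iteration and has the form
\begin{equation}\label{eq: EF}
\xi^{k+1}=A(W)\xi^k+B(W)(Hx^k-b),\qquad x^k=C(W)\xi^k,\qquad\xi^0=0,
\end{equation}
where $A,B,C$ are real matrix polynomials of sizes $d\times d$, $d\times1$ and $1\times d$. The RLC method with Laplacians proportional to $I-W$ has this form, and so do \cite{nids} and gradient tracking.

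\begin{theorem}[Unknown condition number]\label{thm: nogo}
For every method \eqref{eq: EF} and every $\beta>0$, there are $h\in(0,\beta]$, a directed cycle, and scalar functions $F_i(x)=\frac h2x^2-b_ix$ for which $x^k$ does not converge to $x^\star$.
\end{theorem}

\begin{proof}
Suppose the method always converges. We derive two incompatible properties of its transfer function. Write
\[
\zeta C(w)(I-\zeta A(w))^{-1}B(w)=-q(\zeta,w)/p(\zeta,w)
\]
with coprime polynomials $p,q$. Since $p$ divides $\det(I-\zeta A(w))$, we may normalize $p(0,w)=1$. Also $q(0,w)=0$. Let $r_h=p+hq$.

Every root of unity $w$ is an eigenvalue of a directed cycle. If $b$ is a corresponding eigenvector, then $(1-\zeta)\sum_k\zeta^kx^k=b\,q(\zeta,w)/r_h(\zeta,w)$. Hence $q/r_h$ is holomorphic in $|\zeta|<1$ for such $w$. By Abel's theorem, as $\zeta\uparrow1$ it tends to $0$ if $w\ne1$, and to $1/h$ if $w=1$.

\emph{Part 1): exactness.} The first limit shows that $q(1,\cdot)\equiv0$. So $r_h(1,\cdot)=p(1,\cdot)$, and this polynomial is nonzero by coprimality. The second limit shows that $p(\zeta,1)/r_h(\zeta,1)\to0$. So $p(\cdot,1)$ vanishes at $\zeta=1$ to a higher order than $r_h(\cdot,1)$.

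\emph{Part 2): stability.} The coprime polynomials $q$ and $r_h$ have finitely many common zeros. Thus $r_h(\cdot,w)$ has no zero in $|\zeta|<1$ for all but finitely many roots of unity $w$. By Hurwitz's theorem this extends to all $|w|=1$. By the argument principle, the number of zeros of $r_h(\zeta,\cdot)$ in $|w|<1$ is then constant for $|\zeta|<1$, and it is zero at $\zeta=0$. So $r_h$ has no zero in the open bidisc. Letting $h\downarrow0$, Hurwitz's theorem gives the same for $p$.

\emph{Part 3): contradiction.} We use a fact from the local theory of stable polynomials (see \cite{bickel}), whose proof we include. Suppose $r$ has no zero in the open bidisc, and neither $r(\cdot,1)$ nor $r(1,\cdot)$ is identically zero. Then these two polynomials vanish to the same order at $1$.

To see this, put $s=1-\zeta$ and $v=1-w$, and let $\ell$ be the order of $r(1,\cdot)$. Near $s=v=0$, $r$ is a nonvanishing factor times $\prod_{j=1}^\ell(v-v_j(s))$. The roots have Puiseux expansions $v_j(s)=c_js^{\sigma_j}(1+o(1))$ with $c_j\ne0$ and $\sigma_j>0$. If $\sigma_j\neq1$, then while one of $\arg s$ and $\arg v_j$ sweeps $(-\frac\pi2,\frac\pi2)$, the other sweeps an interval longer than $\pi$. For some direction both therefore have positive cosine, which for small $|s|$ gives a zero in the bidisc. So every $\sigma_j$ equals $1$, and $r(\cdot,1)$ has order $\ell$.

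Apply this fact to $p$ and to $r_h$. Since $r_h(1,\cdot)=p(1,\cdot)$, the polynomials $p(\cdot,1)$ and $r_h(\cdot,1)$ vanish to the same order at $1$. This contradicts Part 1).
\end{proof}

\section{Conclusion}\label{sec: conclusion}
For linear methods, stability on all directed graphs squares the optimal communication complexity, from $\sqrt{\kappa\chi}$ to $\kappa\chi$ rounds per digit. An RC circuit attains this rate with one gradient per iteration. Any faster linear method, including those built on wave dynamics, must rely on symmetry or on other knowledge of the graph.

Our lower bounds do not cover nonlinear mechanisms such as adaptive step sizes, clipping, or learning the graph during the run. They also require $\kappa$ to be large compared with $\nu^2$. On the algorithmic side, we have not treated noisy gradients, and we do not know whether the term $\hat\chi^{3/2}$ in Theorem~\ref{thm: RC} is needed for general mirror maps.

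\end{document}
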